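# A Short Proof of the Linear Convergence of the Inexact Coordinate Descent Method for Weighted $l_1$-regularized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua and Yamashita proved that their inexact coordinate descent (ICD) method for box-constrained, weighted $l_1$-regularized convex problems converges R-linearly, even when the solution set is unbounded. We give a short, self-contained proof under the same hypotheses. It uses neither Hoffman's bound, nor the Luo–Tseng error bound, nor quadratic growth. All iterates are compared with one fixed solution, through an inequality that follows from Carathéodory's reduction and the monotonicity of subgradients in one variable.

**Keywords.** $l_1$-regularization, inexact coordinate descent, linear convergence, Carathéodory's theorem.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad g(Ax)+\langle b,x\rangle+\sum_{i=1}^n\tau_i|x_i|\qquad\text{subject to}\quad l\le x\le u. \tag{1.1}$$

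Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^n$, $\tau_i\ge0$, the bounds $l_i,u_i$ may be infinite, and $g:\mathbb R^m\to(-\infty,\infty]$ is strictly convex on its domain. No rank condition is placed on $A$, so the solution set $X^*$ may be unbounded.

For $\tau=0$, Luo and Tseng [12] proved that exact coordinate descent converges linearly. Hua and Yamashita [11, Theorems 4.2 and 4.3] extended this to (1.1) and to inexact steps. Their proof runs through five types of approximate optimality and six classes of coordinates. It invokes Hoffman's bound [1] for convergence and the error bound of [13] for the rate.

Other analyses of coordinate descent also rest on error bounds for $\operatorname{dist}(x,X^*)$ [8, 10]. The shortest route we know uses quadratic growth, which is essentially equivalent [2]. One describes $X^*$ as a polyhedron, applies Hoffman's bound, estimates the resulting residuals by the objective gap, and compares each iterate with its projection onto $X^*$. This is done in [6] for feasible descent methods, and recently in [4] for exact cyclic descent on box-constrained quadratics. To reach the theorem of [11] in this way, one must still treat the inexact steps and the fact that $g$ is strongly convex only locally.

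The proof below is simpler in three respects.

- The distance to $X^*$ is never estimated. Hoffman's bound and the steps built on it are replaced by one inequality, Lemma 2.2, which is proved from scratch in a few lines.
- This inequality gives both the convergence and the rate, with no classification of the coordinates.
- The inexactness is treated once, in Lemma 4.1, without reference to the exact solution of the subproblem.

Several ingredients are borrowed. The plan of studying $Ax^r$ first, and of showing that the piecewise linear part of the gap eventually vanishes, comes from [11, 12]. Lemma 4.1 condenses an idea in [11, Lemmas 4.5 and 4.8]. The two estimates of Lemma 4.2 and the final summation follow a standard pattern; see [5, 13]. Carathéodory's reduction also underlies the usual proofs of Hoffman's bound, and our constant $\kappa$ is a form of the chi condition measure, which is related to Hoffman constants in [7]. Combining sign-preserving vectors with separable convexity is classical in monotropic programming and in proximity theorems [3, 9]. Our contribution is to apply this device directly to $x-x^*$, which makes an error bound for $x$ unnecessary.

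Section 2 contains the assumptions and the key inequality. Section 3 recalls the method, Section 4 proves the convergence theorems, and Section 5 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for the $j$th column of $A$, $\nabla_i$ for the $i$th partial derivative, and $\partial$ for the convex subdifferential. Let $\psi_i(s):=\tau_i|s|$ for $s\in[l_i,u_i]$ and $\psi_i(s):=\infty$ otherwise, and put

$$f(x):=g(Ax)+\langle b,x\rangle,\qquad \psi(x):=\sum_{i=1}^n\psi_i(x_i),\qquad F:=f+\psi .$$

Thus (1.1) is the problem of minimizing $F$ over $\mathbb R^n$.

## 2 Preliminaries

The standing hypotheses are those of [11].

**Assumption 2.1.**

(a) *No column of $A$ is zero.*

(b) *$l_i<0<u_i$ for every $i$.*

(c) *$X^*\neq\emptyset$.*

(d) *$\operatorname{dom}g$ is nonempty and open.*

(e) *$g$ is of class $C^2$ on $\operatorname{dom}g$.*

(f) *$\nabla^2g(Ax^*)$ is positive definite whenever $x^*\in X^*$.*

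Fix one $x^*\in X^*$ for the whole paper, and put $t^*:=Ax^*$ and $F^*:=F(x^*)$. For $z\in\operatorname{dom}g$, let

$$D(y,z):=g(y)-g(z)-\langle\nabla g(z),y-z\rangle .$$

By strict convexity, $D(y,z)>0$ unless $y=z$. By (d)–(f), there are $\sigma>0$ and a closed ball $U\subseteq\operatorname{dom}g$, with center $t^*$ and radius $R>0$, such that

$$D(y,z)\ge\sigma\|y-z\|^2\qquad\text{for all } y,z\in U. \tag{2.1}$$

### 2.1 Optimality conditions

We have $\xi\in\partial\psi(x)$ exactly when $\xi_i\in\partial\psi_i(x_i)$ for every $i$, where

$$\partial\psi_i(s)=\begin{cases}(-\infty,-\tau_i] & \text{if } s=l_i,\\ \{-\tau_i\} & \text{if } l_i<s<0,\\ [-\tau_i,\tau_i] & \text{if } s=0,\\ \{\tau_i\} & \text{if } 0<s<u_i,\\ [\tau_i,\infty) & \text{if } s=u_i.\end{cases} \tag{2.2}$$

The optimality of $x^*$ means that $\xi^*:=-\nabla f(x^*)$ belongs to $\partial\psi(x^*)$. For $x,y\in\operatorname{dom}F$, the definition of $D$ gives

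$$F(y)-F(x)=D(Ay,Ax)+\langle\nabla f(x),y-x\rangle+\psi(y)-\psi(x). \tag{2.3}$$

Given a starting point $x^0\in\operatorname{dom}F$, let $\Omega:=\{Ax\mid F(x)\le F(x^0)\}$ and $\Omega_\rho:=\{t+v\mid t\in\Omega,\ \|v\|\le\rho\}$. The accuracy criterion of [11] is stated in terms of a constant $L>0$ such that, for some $\rho>0$,

$$\Omega_\rho\subseteq\operatorname{dom}g\quad\text{and}\quad\nabla g\text{ is $L$-Lipschitz on }\Omega_\rho. \tag{2.4}$$

The next lemma shows that such constants always exist when $g$ is closed, as is tacitly assumed in [11]. We make no other use of closedness.

**Lemma 2.1.** *The set $\Omega$ is bounded. If $g$ is closed, then (2.4) holds for some $L,\rho>0$.*

**Proof.** By (2.3) and $\xi^*\in\partial\psi(x^*)$, we have $F(y)-F^*\ge D(Ay,t^*)$. Hence $\Omega$ lies in the convex set $S:=\{t\mid D(t,t^*)\le F(x^0)-F^*\}\subseteq\operatorname{dom}g$. Convexity and (2.1) give $D(t,t^*)\ge\sigma R\|t-t^*\|$ outside $U$, so $S$ is bounded. If $g$ is closed, then $S$ is compact. A small closed neighborhood of $S$ is then a compact convex subset of $\operatorname{dom}g$, and $\nabla^2g$ is bounded on it. $\square$

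From now on, $L$ and $\rho$ satisfy (2.4). The closure $\bar\Omega$ is then a compact subset of $\operatorname{dom}g$. On $\bar\Omega\times\bar\Omega$, the function $D$ is continuous and vanishes only on the diagonal. Therefore

$$y^r,z^r\in\Omega,\quad D(y^r,z^r)\to0\qquad\Longrightarrow\qquad y^r-z^r\to0. \tag{2.5}$$

We measure the progress of the method by

$$G(x):=\langle\nabla g(Ax)-\nabla g(t^*),\,Ax-t^*\rangle=D(Ax,t^*)+D(t^*,Ax). \tag{2.6}$$

Choose $\kappa>0$ such that $\|w\|\le\kappa\|Aw\|$ whenever the columns $A_j$ with $w_j\ne0$ are linearly independent. This is possible because there are only finitely many sets of columns. The following inequality is the key to the proof.

**Lemma 2.2.** *For every $x\in\operatorname{dom}F$ and $\xi\in\partial\psi(x)$,*

$$G(x)\le\kappa\,\|\nabla f(x)+\xi\|\,\|Ax-t^*\|.$$

**Proof.** Consider the vectors $w$ such that $Aw=Ax-t^*$ and each $w_i$ is a nonnegative multiple of $x_i-x_i^*$. The vector $x-x^*$ is one of them. Take one with the smallest support. The columns indexed by this support are linearly independent. Otherwise we could move $w$ along a null vector of $A$ supported there until a first nonzero entry reaches zero, which would reduce the support. Hence $\|w\|\le\kappa\|Ax-t^*\|$.

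Each $\partial\psi_i$ is monotone, so $(\xi_i-\xi_i^*)(x_i-x_i^*)\ge0$ for every $i$. It follows that $\langle\xi-\xi^*,w\rangle\ge0$, and thus

$$G(x)=\langle\nabla g(Ax)-\nabla g(t^*),Aw\rangle=\langle\nabla f(x)+\xi^*,w\rangle\le\langle\nabla f(x)+\xi,w\rangle .$$

The Cauchy–Schwarz inequality completes the proof. $\square$

A familiar property of piecewise linear functions relates $G$ to the objective gap.

**Lemma 2.3.** *There is $\gamma>0$ such that $F(x)-F^*\le G(x)$ whenever $x\in\operatorname{dom}F$ and some $\xi\in\partial\psi(x)$ satisfies $\|\xi-\xi^*\|<\gamma$.*

**Proof.** By (2.2), only finitely many sets occur as $\partial\psi(x)$, and all are closed. Choose $\gamma>0$ smaller than the distance from $\xi^*$ to each of those that do not contain $\xi^*$. The hypothesis then forces $\xi^*\in\partial\psi(x)$. So $\nabla f(x)+\xi^*\in\partial F(x)$, and

$$F(x)-F^*\le\langle\nabla f(x)+\xi^*,x-x^*\rangle=G(x).\qquad\square$$

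### 2.2 ε-optimality conditions

**Definition 2.1** ([11]). *Let $\varepsilon\ge0$. Coordinate $i$ is $\varepsilon$-optimal at $x$ if at least one of the following holds:*

(i) $\nabla_if(x)-\tau_i\ge-\varepsilon$ *and* $|x_i-l_i|\le\varepsilon$;

(ii) $|\nabla_if(x)-\tau_i|\le\varepsilon$ *and* $l_i-\varepsilon\le x_i\le\varepsilon$;

(iii) $|\nabla_if(x)|\le\tau_i+\varepsilon$ *and* $|x_i|\le\varepsilon$;

(iv) $|\nabla_if(x)+\tau_i|\le\varepsilon$ *and* $-\varepsilon\le x_i\le u_i+\varepsilon$;

(v) $\nabla_if(x)+\tau_i\le\varepsilon$ *and* $|x_i-u_i|\le\varepsilon$.

By (2.2), the graph of $\partial\psi_i$ is a staircase made of at most five closed pieces. Each condition says that $(x_i,-\nabla_if(x))$ is within $\varepsilon$ of the corresponding piece, in the maximum norm. So all five give the same conclusion:

$$\text{there are } z\in[l_i,u_i] \text{ and } \zeta\in\partial\psi_i(z)\text{ with }\ |z-x_i|\le\varepsilon,\quad|\nabla_if(x)+\zeta|\le\varepsilon. \tag{2.7}$$

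This is all we use from the definition.

## 3 Inexact coordinate descent (ICD) method

We recall the method of [11]. The stopping test is omitted, since the results concern infinite sequences.

**ICD method.**

*Step 0.* Take $x^0\in\operatorname{dom}F$ and set $r:=0$.

*Step 1.* Select an index $i(r)$. Obtain $x^{r+1}$ from $x^r$ by changing only coordinate $i(r)$, to an approximate minimizer of

$$\varphi_r(s):=F(x_1^r,\dots,x^r_{i(r)-1},s,x^r_{i(r)+1},\dots,x_n^r).$$

*Step 2.* Increase $r$ by one and return to Step 1.

Put $a:=\min_j\|A_j\|^2>0$ and $\bar a:=\max_j\|A_j\|^2$. The required accuracy is as follows.

**Assumption 3.1.** *For every $r$, with $i=i(r)$:*

(i) *$\varphi_r(x_i^{r+1})\le\varphi_r(s)$ for each finite $s\in\{l_i,0,u_i,x_i^r\}$.*

(ii) *$x_i^{r+1}\in[l_i,u_i]$.*

(iii) *Coordinate $i$ is $\varepsilon^{r+1}$-optimal at $x^{r+1}$.*

(iv) *$\varepsilon^{r+1}\le\min\{\delta_r,\ \alpha_r|x_i^{r+1}-x_i^r|,\ \varepsilon^r\}$, where $\delta_r\downarrow0$ and $0\le\alpha_r\le\bar\alpha$ for a constant $\bar\alpha$.*

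(v) *$\alpha_r<\sigma a/(L\bar a+1)$ once $r$ is large enough.*

**Almost cyclic rule.** For some integer $B\ge n$, each list $i(r),\dots,i(r+B-1)$ contains all of $1,\dots,n$.

## 4 Global and linear convergence

In this section, Assumptions 2.1 and 3.1 and the almost cyclic rule are in force. The proof has four steps.

1. An inexact step leaves a small subgradient in its own coordinate (Lemma 4.1).
2. This yields a decrease estimate and a bound on a full subgradient (Lemma 4.2).
3. Lemma 2.2 then gives $Ax^r\to Ax^*$ (Theorem 4.1).
4. The same lemma gives the linear rates (Theorems 4.2 and 4.3).

We write

$$t^r:=Ax^r,\qquad\Delta_r:=\|x^{r+1}-x^r\|,\qquad e_r:=F(x^r)-F^*,\qquad M:=\max\{1,L\bar a\}.$$

By Assumption 3.1(i), the nonnegative sequence $\{e_r\}$ is nonincreasing, so $t^r\in\Omega$. Since one coordinate changes at a time, for all $r$ and $j$ we have

$$\|t^{r+1}-t^r\|^2\ge a\Delta_r^2,\qquad|\nabla_jf(x^{r+1})-\nabla_jf(x^r)|\le M\Delta_r. \tag{4.1}$$

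**Lemma 4.1.** *For all large $r$, with $i=i(r)$, there is $\theta_r\in\partial\psi_i(x_i^{r+1})$ such that*

$$|\nabla_if(x^{r+1})+\theta_r|\le M\varepsilon^{r+1}.$$

**Proof.** Write $s:=x_i^{r+1}$, $q:=\nabla_if(x^{r+1})$ and $\varepsilon:=\varepsilon^{r+1}$. Let $r$ be so large that $\sqrt{\bar a}\,\varepsilon\le\rho$. If the claim fails, the interval $q+\partial\psi_i(s)$ lies entirely on one side of $[-M\varepsilon,M\varepsilon]$. After reflecting the $i$th coordinate if necessary, we may assume that it lies on the left. Then $s<u_i$, and $p:=\max\partial\psi_i(s)$ satisfies

$$q+p<-M\varepsilon .$$

Let $\bar s:=0$ if $s<0$, and $\bar s:=u_i$ otherwise. Between $s$ and $\bar s$, the function $\psi_i$ is affine with slope $p$. So all its subgradients at points to the left of $\bar s$ are at most $p$. The pair $(z,\zeta)$ in (2.7) satisfies $q+\zeta\ge-\varepsilon>q+p$. Hence $\bar s\le z\le s+\varepsilon$.

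Now move the $i$th coordinate of $x^{r+1}$ from $s$ to $\bar s$. The image under $A$ stays in $\Omega_\rho$, so (2.4) gives

$$\varphi_r'\le q+L\|A_i\|^2\varepsilon+p<0\qquad\text{on }(s,\bar s).$$

Thus $\varphi_r(\bar s)<\varphi_r(s)$, contrary to Assumption 3.1(i). $\square$

**Lemma 4.2.** *Let $\omega:=\sqrt n\,M\max\{1,\bar\alpha\}$. There are $\xi^r\in\partial\psi(x^r)$ such that, with $v^r:=\nabla f(x^r)+\xi^r$, the following hold for all large $r$:*

$$e_r-e_{r+1}\ge D(t^r,t^{r+1})-M\varepsilon^{r+1}\Delta_r, \tag{4.2}$$

$$\|v^{r+B}\|\le\omega\sum_{k=r}^{r+B-1}\Delta_k. \tag{4.3}$$

**Proof.** With $i=i(r)$, identity (2.3) and the subgradient inequality for $\psi_i$ give

$$e_r-e_{r+1}\ge D(t^r,t^{r+1})+\big(\nabla_if(x^{r+1})+\theta_r\big)(x_i^r-x_i^{r+1}).$$

So (4.2) follows from Lemma 4.1.

For each $j$, let $h$ be the last index in $\{r,\dots,r+B-1\}$ with $i(h)=j$. Then $x_j^{r+B}=x_j^{h+1}$, and we may take $\xi_j^{r+B}:=\theta_h$. By Lemma 4.1, Assumption 3.1(iv) and (4.1),

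$$|v_j^{r+B}|\le|\nabla_jf(x^{h+1})+\theta_h|+|\nabla_jf(x^{r+B})-\nabla_jf(x^{h+1})|\le M\bar\alpha\Delta_h+M\sum_{k=h+1}^{r+B-1}\Delta_k .$$

This proves (4.3). $\square$

**Theorem 4.1.** *We have $Ax^r\to Ax^*$, and $e_r\le G(x^r)$ for all large $r$.*

**Proof.** Since $\Omega$ is bounded, so is $\{\Delta_r\}$, by (4.1). As $e_r-e_{r+1}\to0$ and $\varepsilon^r\to0$, inequality (4.2) gives $D(t^r,t^{r+1})\to0$. Hence $\Delta_r\to0$ by (2.5) and (4.1), and then $v^r\to0$ by (4.3). Now (2.6) and Lemma 2.2 give

$$D(t^r,t^*)\le G(x^r)\le\kappa\|v^r\|\,\|t^r-t^*\|\to0,$$

so $t^r\to t^*$ by (2.5). Consequently $\xi^r=v^r-A^T\nabla g(t^r)-b\to\xi^*$, and Lemma 2.3 applies for all large $r$. $\square$

We can now prove the two main results of [11].

**Theorem 4.2.** *The values $F(x^r)$ converge to $F^*$ at least $B$-step Q-linearly. That is, there is $c\in(0,1)$ such that, for all large $r$,*

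$$F(x^{r+B})-F^*\le c\,\big(F(x^r)-F^*\big).$$

**Proof.** By Theorem 4.1, $t^r\in U$ for all large $r$. Then (4.2), (2.1), (4.1) and Assumption 3.1(iv), (v) give

$$e_r-e_{r+1}\ge(\sigma a-M\alpha_r)\Delta_r^2\ge\eta\Delta_r^2,\qquad\eta:=\sigma a\Big(1-\frac{M}{L\bar a+1}\Big)>0. \tag{4.4}$$

By (2.1), (2.6) and Lemma 2.2,

$$2\sigma\|t^r-t^*\|^2\le G(x^r)\le\kappa\|v^r\|\,\|t^r-t^*\| .$$

Hence $\|t^r-t^*\|\le\kappa\|v^r\|/(2\sigma)$, and so $e_r\le G(x^r)\le\kappa^2\|v^r\|^2/(2\sigma)$. Apply this at the index $r+B$, and put $C:=\kappa^2\omega^2B/(2\sigma)$. By (4.3), the Cauchy–Schwarz inequality and (4.4),

$$e_{r+B}\le C\sum_{k=r}^{r+B-1}\Delta_k^2\le\frac C\eta\,(e_r-e_{r+B}).$$

The claim follows with $c:=C/(C+\eta)$. $\square$

**Theorem 4.3.** *The sequence $\{x^r\}$ converges at least R-linearly to a solution of (1.1).*

**Proof.** Let $\lambda:=c^{1/(2B)}<1$. Since $\{e_r\}$ is nonincreasing, Theorem 4.2 gives $e_r=O(\lambda^{2r})$. By (4.4), $\Delta_r=O(\lambda^r)$. Hence $\{x^r\}$ has a limit $x^\infty\in[l,u]$, and

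$$\|x^r-x^\infty\|\le\sum_{k\ge r}\Delta_k=O(\lambda^r).$$

Since $Ax^\infty=t^*\in\operatorname{dom}g$, continuity gives $F(x^\infty)=\lim_r F(x^r)=F^*$. $\square$

## 5 Conclusions

We have recovered the convergence theorems of Hua and Yamashita under their hypotheses, using only elementary linear algebra and convexity. The factor $c$ is explicit in $A$, $B$, $\sigma$, $L$ and $\bar\alpha$.

The proof is short because Lemma 2.2 controls only $Ax$, which asks less than an error bound for $x$. Its proof works for any separable convex $\psi$, even when quadratic growth fails, as it does for $F(x)=\frac12(x_1+x_2)^2+x_1^4+x_2^4$. The piecewise linear form of $\psi$ is needed only to pass from $G$ to the objective gap (Lemma 2.3) and to handle the inexact steps (Lemma 4.1). Lemma 2.2 does rely on separability into scalar terms, so regularizers such as group norms would need a further idea.
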